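\documentclass[a4paper,runningheads]{llncs}
\usepackage{times,amsmath,amssymb,enumitem,url}

\newcommand{\CKB}{\mathfrak{K}}
\newcommand{\Sch}{\mathfrak{S}}
\newcommand{\cx}{\mathsf{c}}
\newcommand{\isa}{\sqsubseteq}
\newcommand{\Df}{\mathrm{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Del}{\Delta^p_2}
\newcommand{\The}{\Theta^p_2}
\newcommand{\cn}[1]{\mathit{#1}}
\setitemize{label=--,leftmargin=*}
\setenumerate{label=(\roman*),leftmargin=*}

\title{Flattening Contextual Hierarchies: If $\Del=\The$ then coNP Is in NP/poly on Average}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Flattening Contextual Hierarchies}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Bozzato, Serafini and Eiter~\cite{BSE} showed that reasoning with justifiable exceptions in ranked contextual hierarchies is complete for $\Del=\mathrm{P^{NP}}$, and for $\The=\mathrm{P}^{\mathrm{NP}[O(\log n)]}$ when only the data vary. Thus deep hierarchies can be translated efficiently into shallow ones exactly if these two classes coincide. We prove that if they do, then every coNP language has polynomial-size nondeterministic circuits with inverse-polynomial two-sided error on every efficiently samplable distribution. In particular, Rudich's super-bits conjecture implies $\The\neq\Del$.

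Assuming that coNP is hard on average in this sense, we show that a hierarchy of fixed depth $K\geq3$ costs $\Theta(K\log N)$ NP queries on inputs of size $N$, that flattening it to depth $k\geq3$ takes size $N^{\Theta(K/k)}$, and that $(k+1)\lceil\log n\rceil$ NP queries decide more languages than $k\lceil\log n\rceil$ queries for every $k$. The proofs rest on an unconditional hardness amplification theorem for nondeterministic circuits.
\end{abstract}

\section{sCKR syntax and semantics}
\label{sec:syntax}

We use the simple Contextualized Knowledge Repositories (sCKRs) of~\cite{BSE}, in the setting of the datalog translation given there. Axioms are in $\mathcal{SROIQ}$-RLD normal form, names are unique, and exceptions concern named individuals. In this normal form, an instance $\alpha(\mathbf e)$ of an axiom involves at most three individuals.

An sCKR $\CKB$ consists of a finite poset of contexts and, for each context, a set of strict axioms $\alpha$ and defeasible axioms $\Df(\alpha)$. Our hierarchies are \emph{ranked}: maximal contexts have level $0$, and the level grows by one with each step down. The \emph{depth} is the number of levels.

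A \emph{CAS-model} assigns to each context $\cx$ an interpretation and a set $\chi(\cx)$ of clashing assumptions, or exceptions, $\langle\alpha,\mathbf e\rangle$. Strict axioms hold in their own context and below it. If $\Df(\alpha)$ is stated above $\cx$, then $\alpha(\mathbf e)$ holds at $\cx$ unless $\langle\alpha,\mathbf e\rangle\in\chi(\cx)$. The model is \emph{justified} if each such exception has a clashing set, that is, a satisfiable set of assertions inconsistent with $\alpha(\mathbf e)$, that holds at $\cx$ in all CAS-models with the same $\chi$ and the same interpretation of names.

The \emph{profile} of $\chi$ lists the numbers of exceptions to axioms of each level, starting with the most specific level. The \emph{CKR-models} are the justified CAS-models with lexicographically least profile. The \emph{$\cx$-entailment} problem asks whether an atomic assertion $\alpha$ holds at $\cx$ in all CKR-models, written $\CKB\models\cx\,{:}\,\alpha$. A \emph{schema} fixes everything in such an instance except the assertions of one context. We write $N\geq2$ for the length of an instance.

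We need one fact about this semantics (\cite{BES}; see also \cite[Sect.~2]{BSE}):
\begin{itemize}
\item[] (F) Given $\CKB$ and $\chi$, one can decide in polynomial time whether $\chi$ belongs to a justified CAS-model and, if so, whether all CAS-models with this $\chi$ satisfy $\cx\,{:}\,\alpha$.
\end{itemize}

\section{Reasoning and complexity: the cost of depth}
\label{sec:results}

By~\cite{BSE}, $\cx$-entailment is $\Del$-complete, and it is $\The$-complete under data complexity, where depth three suffices for hardness. These results do not tell us whether levels beyond the third are needed. To conclude that they are, we must separate $\The$ from $\Del$. To distinguish one fixed depth from another, we must look inside $\The$. We do both under an average-case form of $\mathrm{NP}\neq\mathrm{coNP}$.

A \emph{machine} is a deterministic polynomial-time machine with a SAT oracle. \emph{Advice} is a string of polynomial length that depends only on the input length. The class $\Del[f]$ contains the languages decided by machines with at most $f(n)$ queries, so $\The=\Del[O(\log n)]$. Logarithms are binary. The size of a circuit counts all its gates, including inputs. A nondeterministic circuit $C$ has $C(x)=1$ if some witness makes it accept $x$, and $C(x)=0$ otherwise.

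\begin{definition}
A function $V:\bits^m\to\bits$ is \emph{$(S,p)$-hard} on a distribution $D$ if $\Pr_{\varphi\sim D}[C(\varphi)\neq1-V(\varphi)]>1/p$ for every nondeterministic circuit $C$ of size at most $S$.
\end{definition}

Our hypothesis is the following.
\begin{itemize}
\item[] (H) There are an integer $\kappa\geq1$, an infinite set $M\subseteq\mathbb N$ and a function $S(m)=m^{\omega(1)}$ with the following property. For each $m\in M$ there are a nondeterministic circuit $V_m$ with $m$ inputs and a deterministic circuit $G_m$ with $m$ outputs, both of size at most $m^\kappa$, such that $V_m$ is $(S(m),m^\kappa)$-hard on the distribution that $G_m$ produces from uniform inputs.
\end{itemize}
If (H) fails, then for every coNP language, every polynomial-time samplable family of distributions on $\bits^m$ and every $\kappa$, the language has polynomial-size nondeterministic circuits with error at most $m^{-\kappa}$. We write (H$^+$) for the stronger hypothesis in which $S(m)=2^{m^\eta}$ for some $\eta>0$.

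Both hypotheses follow from Rudich's conjecture that super-bits exist~\cite{Rud,TZ}. A super-bit is a polynomial-size generator $g:\bits^{m-1}\to\bits^m$ such that, for some $\eta>0$, all large $m$ and all nondeterministic $C$ of size at most $2^{m^\eta}$,
\[
\Pr_y[C(y)=1]-\Pr_x[C(g(x))=1]<2^{-m^\eta}.
\]
Let $V_m$ accept the range of $g$, and let $G_m$ output either a uniform $y$ or $g(x)$, with equal probability. A circuit for $1-V_m$ with error at most $1/10$ would make the left-hand side at least $1/2-1/5$.

\subsection{Data complexity}

\begin{proposition}
\label{prop:upper}
Some machine decides $\cx$-entailment with at most $6K\lceil\log N\rceil+1$ queries on instances of length $N$ and depth $K$.
\end{proposition}
\begin{proof}
There are at most $N^5$ possible exceptions over all contexts. Hence a profile can be read as a $K$-digit number in base $N^6$, which we call its \emph{rank}. By (F), binary search finds the least rank of a justified $\chi$, if there is one, with $6K\lceil\log N\rceil$ queries. One more query asks for a justified countermodel of that rank. \qed
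\end{proof}

Our main theorem says that this is optimal up to a constant factor. It uses schemas $\Sch_K$ of depth $K$ that are defined in Section~\ref{sec:translation}, and it is proved in Section~\ref{sec:lower}.

\begin{theorem}
\label{thm:main}
\begin{enumerate}
\item Assume {\rm(H)}. There is $\gamma>0$ such that, for every $K\geq3$, every machine with advice that decides $\cx$-entailment over $\Sch_K$ asks more than $\gamma K\log N$ queries on infinitely many instances.
\item Assume {\rm(H$^+$)}, and let $i\geq1$ be an integer. Every machine with advice that decides the instances over all $\Sch_K$ with $K\leq\lceil\log N\rceil^i$ asks $\Omega(\log^{i+1}N)$ queries on infinitely many of them.
\end{enumerate}
\end{theorem}

\subsection{Bounded query classes}

\begin{theorem}
\label{thm:classes}
Assume {\rm(H)}. Then $\The\neq\Del$. Moreover:
\begin{enumerate}
\item $\Del[f]\not\subseteq\The/\mathrm{poly}$ for every $f(n)=\omega(\log n)$ computable in time polynomial in $n$;
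\item $\Del[k\lceil\log n\rceil]\subsetneq\Del[(k+1)\lceil\log n\rceil]$ for every integer $k\geq0$;
\item if {\rm(H$^+$)} holds, then $\Del[O(\log^in)]\subsetneq\Del[O(\log^{i+1}n)]$ for every integer $i\geq1$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Take the yes-instances over the schemas $\Sch_K$ that satisfy $6K\lceil\log N\rceil+1\leq f(N)$. This language is in $\Del[f]$ by Proposition~\ref{prop:upper}. For fixed $K$, the restriction excludes only finitely many instances. A machine with advice and $k\log N$ queries would thus contradict Theorem~\ref{thm:main}(i) for $K>k/\gamma$. In particular, $\The\neq\Del$.

(ii) Suppose the two classes are equal. Consider a machine with $j\lceil\log n\rceil+e$ queries, where $j\geq k+1$ and $e\geq0$ are integers. Clock it so that its time and query bounds hold whatever answers it receives.

Consider the pairs $\langle x,a\rangle$, with $|a|=(j-k-1)\lceil\log|x|\rceil+e$, such that the machine accepts $x$ when its first answers are taken from $a$ and the others from the oracle. These pairs have length between $|x|$ and $O(|x|)$, and they form a language in $\Del[(k+1)\lceil\log n\rceil]$. By assumption, $k\lceil\log|x|\rceil+O(1)$ queries decide it. If we first compute the correct $a$, we decide the original language with $(j-1)\lceil\log n\rceil+O(1)$ queries.

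By induction on $j$, every language in $\The$ is decided with $k\lceil\log n\rceil+O(1)$ queries. This contradicts Theorem~\ref{thm:main}(i) for $K>k/\gamma$.

(iii) Combine Proposition~\ref{prop:upper} with Theorem~\ref{thm:main}(ii). \qed
\end{proof}

\subsection{Complexity of flattening}

By a \emph{translation} we mean any polynomial-time many-one reduction between instances of $\cx$-entailment. It may change the axioms, the data and the query.

\begin{theorem}
\label{thm:flatten}
Let $K\geq k\geq3$.
\begin{enumerate}
\item There is a translation from depth at most $K$ to depth $k$ whose output has length $N^{O(K/k)}$ for $N\geq K$, with an absolute constant in the exponent.
\item Assume {\rm(H)}. Every translation from the instances over $\Sch_K$ to depth at most $k$, even with advice, has output longer than $N^{\gamma K/(7k)}$ on infinitely many instances.
\end{enumerate}
\end{theorem}
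\begin{proof}
(i) Give $\chi$ the score $0$ if it is not justified. Otherwise give it the score $2(N^{6K}-\mathrm{rank}(\chi))$, plus $1$ if it admits a countermodel. The entailment holds iff the maximum score is even. By (F), a circuit of size $N^{O(1)}$ computes the score from a description of $\chi$.

Cut the $O(K\log N)$ bits of the score into $k-2$ groups of $b=O((K/k)\log N)$ bits, most significant first. For each group $j$ and each $1\leq t<2^b$, add a gate that tests whether the value of the group is at least $t$. Let $Y_j$ be the set of these gates, and let $o$ be the negation of the last bit of the score. The number of true gates in $Y_j$ is the value of group $j$, so maximizing these numbers lexicographically maximizes the score. Now write the circuit as a 3CNF with one variable per gate and apply Lemma~\ref{lem:schema} below.

(ii) Otherwise, the translation followed by Proposition~\ref{prop:upper} uses at most $\frac67\gamma K\log N+6k+1$ queries on all long instances, contrary to Theorem~\ref{thm:main}(i). \qed
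\end{proof}

\begin{corollary}
Assume {\rm(H)}, and let $k\geq3$. No translation maps all ranked sCKRs to depth at most $k$. For $K>7k/\gamma$, no schema of depth at most $k$ gives the same answer as $\Sch_K$ on all data.
\end{corollary}
\begin{proof}
A single translation has one polynomial bound for all $K$. Replacing one schema by another is a translation with output length $O(N)$. Both contradict Theorem~\ref{thm:flatten}(ii). \qed
\end{proof}

\subsection{Relation to earlier results}

The completeness results of~\cite{BSE} are our starting point. Later work on sCKRs treats more general hierarchies and preferences~\cite{BEK}. We know of no earlier lower bound on flattening ranked hierarchies to a fixed depth $k\geq3$.

The question whether $\The=\Del$ goes back to the work that identified $\The$ with parallel access to NP~\cite{BH,Hem,Wag}. Oracles separating the two classes are known~\cite{Bei94,BH}. Kadin~\cite{Kad} proved that a collapse among constant numbers of queries collapses the polynomial hierarchy. His method packs many formulas into one input, and extends to $c\log n$ queries for $c<1$ (see~\cite{Cha,Wag}). For \emph{function} classes, Krentel~\cite{Kre} separated logarithmically from polynomially many queries assuming $\mathrm P\neq\mathrm{NP}$, and Chang and Purini~\cite{CP} obtained further separations from the NP machine hypothesis. These arguments depend on long outputs.

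To our knowledge, Theorem~\ref{thm:classes} is the first derivation of $\The\neq\Del$, or of strictness at every level $k\log n$, from average-case hardness of NP. Some hypothesis is needed unless one proves $\mathrm{NP}\neq\mathrm{coNP}$. We do not obtain the separation from the worst-case assumption that the polynomial hierarchy is infinite.

The proof uses Impagliazzo's hard-core lemma with Nisan's minimax argument~\cite{Imp}, the designs of Nisan and Wigderson~\cite{NW}, and the hashing method of Impagliazzo and Levin~\cite{IL}. We prove the versions that we need. The general plan of composing a hard function with a combining function on correlated inputs comes from hardness amplification for deterministic circuits~\cite{HVV,IW,OD}. Approximation by combinations of few monotone functions is studied in~\cite{BCOST}. The new ingredients are the adaptive combining function of Section~\ref{sec:tree} and its analysis against nondeterministic circuits in Lemma~\ref{lem:block} and Theorem~\ref{thm:amp}.

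\section{Translation into sCKRs}
\label{sec:translation}

\subsection{The schemas}

Let $K\geq3$ and $r=K-2$. The schema $\Sch_K$ adapts the encoding of truth assignments in~\cite{BSE}. It has contexts $\cx_0\prec\cx_1\prec\dots\prec\cx_{r+1}$, the query $\cx_0\,{:}\,\cn{True}(o)$, and these axioms:
\begin{itemize}
\item at $\cx_{j+1}$, for $j=1,\dots,r$: $\Df(W_j\isa\cn{True})$;
\item at $\cx_1$: $\Df(\cn{Var}\isa\cn{True})$ and $\Df(\cn{Var}\isa\cn{False})$;
\item at $\cx_0$, for $i=1,2,3$: $\exists\cn{Pos}_i.\cn{False}\isa L_i$ and $\exists\cn{Neg}_i.\cn{True}\isa L_i$;
\item at $\cx_0$: $\cn{True}\sqcap\cn{False}\isa\bot$, \ $L_1\sqcap L_2\isa L$ \ and \ $L\sqcap L_3\isa\bot$.
\end{itemize}

Let $E$ be a satisfiable 3CNF, possibly with repeated literals. Let $o$ be one of its variables, and let $Y_1,\dots,Y_r$ be sets of its variables. We identify an assignment $\sigma$ with its set of true variables. A satisfying assignment is \emph{optimal} if it lexicographically maximizes $(|\sigma\cap Y_1|,\dots,|\sigma\cap Y_r|)$ among satisfying assignments. We obtain $\CKB$ by adding these assertions at $\cx_0$:
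\begin{itemize}
\item $\cn{Var}(y)$ for every variable $y$, and $W_j(y)$ for every $y\in Y_j$;
\item $\cn{Pos}_i(e,y)$, resp.\ $\cn{Neg}_i(e,y)$, if the $i$-th literal of the clause $e$ is $y$, resp.\ $\neg y$.
\end{itemize}

\begin{lemma}
\label{lem:schema}
$\CKB\models\cx_0\,{:}\,\cn{True}(o)$ iff $o$ is true in every optimal assignment.
\end{lemma}
\begin{proof}
Let $E$ have $t$ variables. We omit the profile entry for the level of $\cx_0$, which is always $0$.

For a satisfying assignment $\sigma$, interpret $\cn{True}$ and $\cn{False}$ at $\cx_0$ according to $\sigma$. Let $L_i$ contain the clauses whose $i$-th literal is false, let $L$ be the intersection of $L_1$ and $L_2$, and interpret the remaining predicates as asserted. In the other contexts, leave all predicates empty. Let $\chi_\sigma$ consist of the violated defeasible instances.

For each variable, the instance from $\cx_1$ that is kept entails its truth value, and disjointness excludes the other value. This justifies all exceptions. The profile is $(t,|Y_1\setminus\sigma|,\dots,|Y_r\setminus\sigma|)$.

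Conversely, every CAS-model has at least one exception to the axioms of $\cx_1$ for each variable. As $E$ is satisfiable, a CKR-model has exactly one. It therefore defines an assignment $\sigma$, which satisfies $E$ by the axioms of $\cx_0$. Its profile is entrywise at least that of $\chi_\sigma$. It follows that the CKR-models define precisely the optimal assignments. \qed
\end{proof}

\subsection{The tree function}
\label{sec:tree}

Fix $V:\bits^m\to\bits$ and integers $p\geq2$ and $1\leq d\leq m$. Put $\lambda=2V-1$, $u=500pm$ and $\ell=um$. A \emph{block} is a string $X=(\varphi_1,\dots,\varphi_u)\in\bits^\ell$, where each $\varphi_i$ has length $m$. Its \emph{sign} is
\[
z(X)=\lambda(\varphi_1)\cdots\lambda(\varphi_u).
\]

We attach a block to each node $v\in\bits^{\leq d}$ of the complete binary tree. Let $Q$ be the least prime with $Q\geq\ell$, and let $n=\ell Q\leq2\ell^2$. Index the bits of $x\in\bits^n$ by the pairs in $\{0,\dots,\ell-1\}\times\mathbb F_Q$. For the node $v=v_1\cdots v_j$, put
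\[
\pi_v(t)=t^j+\sum_{i=1}^jv_it^{i-1}\in\mathbb F_Q[t],\qquad
X_v=(x_{i,\pi_v(i)})_{0\leq i<\ell},\qquad z_v=z(X_v).
\]
The $\pi_v$ are distinct polynomials of degree at most $d$. So, as in~\cite{NW}, the blocks of two different nodes share at most $d$ positions of $x$. Note that $n$ does not depend on $d$.

The \emph{walk} on $x$ starts at the root. From an inner node $v$ it moves to $v0$ if $z_v=1$, and to $v1$ if $z_v=-1$. The \emph{tree function} $F(x)\in\{-1,1\}$ is the sign of the leaf that it reaches.

Intuitively, one level of an sCKR can evaluate polynomially many blocks at once, and thus advance the walk by $\log m$ steps.

\begin{lemma}
\label{lem:encode}
For every $\kappa$ there is $\beta$ such that the following holds. Let $m\geq2$, $p=m^\kappa$, $K\geq3$ and $d=(K-2)\lceil\log m\rceil-1$, with $1\leq d\leq m$. Let $V$ be given by a nondeterministic circuit of size at most $m^\kappa$. From $V$, $K$ and $x$ one can compute, in time $m^\beta$, an instance over $\Sch_K$ of length $N\in[m,m^\beta]$ that is a yes-instance iff $F(x)=1$.
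\end{lemma}
\begin{proof}
Put $h=\lceil\log m\rceil$ and $r=K-2$. We build a deterministic circuit with $x$ hardwired. For each $1\leq j\leq r$, $w\in\bits^{<h}$ and $1\leq i\leq u$, it takes as input a \emph{claim} bit $y_{j,w,i}$ and a candidate witness for $V$.

Let $v^1$ be the root. Round $j$ starts from a node $v^j$ of depth $(j-1)h$, and the circuit does the following:
\begin{itemize}
\item whenever $y_{j,w,i}=1$, it checks that the corresponding witness makes $V$ accept the $i$-th string of the block $X_{v^jw}$;
\item it computes signs for the nodes $v^jw$ as if the claims were the values of $V$, and walks down from $v^j$ using these signs;
\item for $j<r$, it lets $v^{j+1}$ be the node reached after $h$ steps; for $j=r$, it reaches a leaf after $h-1$ steps and sets a gate $o$ to true iff the computed sign of that leaf is $1$.
\end{itemize}
Let $E$ be a 3CNF that describes the gates and requires all checks to succeed. It is satisfiable, since all claims may be $0$. Let $Y_j$ be the set of claims of round $j$.

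We show by induction on $j$ that all claims in an optimal assignment equal the true values of $V$. If this holds before round $j$, then $v^j$ lies on the walk. In round $j$, only strings accepted by $V$ can be claimed. All of them can be claimed together, by setting the later claims to $0$. Maximality of $|\sigma\cap Y_j|$ therefore forces the correct claims.

Hence, in every optimal assignment, $o$ is true iff $F(x)=1$, and Lemma~\ref{lem:schema} applies. Since $r\leq m+1$ and $2^h<2m$, time and length are bounded by a power of $m$ that depends only on $\kappa$. There are at least $u\geq m$ variables, so $N\geq m$. \qed
\end{proof}

\section{Lower bound: more details}
\label{sec:lower}

\subsection{Hardness amplification}

We keep the notation of Section~\ref{sec:tree}. Expectations are over uniform inputs unless a distribution is shown.

\begin{theorem}
\label{thm:amp}
There is an absolute constant $c_0$ such that the following holds for all $s\geq1$. If $V$ is $(s(2^dmp)^{c_0},p)$-hard on the uniform distribution, then every nondeterministic circuit $C$ of size at most $s$ satisfies
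\[
\bigl|\E[C(x)F(x)]\bigr|\leq2^{-d/6}.
\]
\end{theorem}

The function $F$ inspects only $(d+1)u$ values of $V$. A parity of that many values cannot have correlation exponentially small in $d$: for $V$ in NP, the parity of $t$ values is an alternating sum of the $t$ NP predicates ``at least $j$ values are $1$''. In the tree, we shall bound the correlation of $C$ with the subtree chosen by the walk by its correlation with the \emph{average} of the two subtrees, plus a small correction. Averaging reduces the $L^2$ norm by a constant factor at every level.

We start with a one-sided hard-core lemma.

\begin{lemma}
\label{lem:core}
There is a constant $c_1$ such that the following holds for $0<\theta\leq1$ and $s_1\geq m$. If $V$ is $(c_1s_1m/\theta^2,p)$-hard on the uniform distribution, then there is $\xi:\bits^m\to[0,1]$ with $\E\xi=1/p$ such that the distribution $\nu$ with density $p\xi$ satisfies
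\[
\E_\nu\lambda=0\qquad\text{and}\qquad\E_\nu[C\lambda]\geq-\theta
\]
for all nondeterministic $C$ of size at most $s_1$.
\end{lemma}
\begin{proof}
Call $\varphi$ positive or negative according to $\lambda(\varphi)$. Each kind has probability more than $1/p$, since otherwise a constant circuit contradicts hardness. So the functions $\xi:\bits^m\to[0,1]$ that have mass $1/(2p)$ on each kind form a nonempty compact convex set.

Suppose that none of them works. By the minimax theorem, some convex combination $\psi_0$ of circuits of size at most $s_1$ has $\E_\nu[\psi_0\lambda]<-\theta$ for all these $\xi$. By Hoeffding's inequality and a union bound over $\bits^m$, some average $\psi$ of $O(m/\theta^2)$ of the circuits is within $\theta/2$ of $\psi_0$ everywhere. Thus $\E_\nu[\psi\lambda]<0$ for all these $\xi$.

Choose $\xi$ greedily. Fill the negative strings in increasing order of $\psi$, and the positive strings in decreasing order, until each kind has mass $1/(2p)$. Let $t_-$ be the largest value of $\psi$ on the negative support, and $t_+$ the smallest on the positive support. Then $0>\E_\nu[\psi\lambda]\geq(t_+-t_-)/2$, so $t_+<t_-$.

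The predicate $\psi(\varphi)\geq t_-$ has a nondeterministic circuit of size $O(s_1m/\theta^2)$: guess witnesses for all the circuits and count those that succeed. A negative string that it rejects has $\psi<t_-$, and a positive string that it accepts has $\psi>t_+$. In both cases $\xi(\varphi)=1$. Hence it computes $1-V$ with error at most $\E\xi=1/p$, a contradiction. \qed
\end{proof}

Put $\eps=2^{-2d-8}$. The next lemma bounds the correlation with both $z$ and $-z$ by the correlation with one function $\mu$ of \emph{smaller amplitude}. We do not need $\mu$ to be efficiently computable.

\begin{lemma}
\label{lem:block}
Suppose that the conclusion of Lemma~\ref{lem:core} holds for $s_1$ and $\theta=\eps/8$. Then there is $\mu:\bits^\ell\to[-\frac14,\frac14]$, whose values are multiples of $\eps/2$, such that $|\E\mu|\leq\eps$ and
\[
\E[C(\mu+z)]\geq-\eps,\qquad\E[C(\mu-z)]\geq-\eps
\]
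for all nondeterministic $C$ of size at most $s_1$.
\end{lemma}
\begin{proof}
Draw $X=(\varphi_1,\dots,\varphi_u)$ uniformly, and put each $i$ into a set $I$ independently with probability $\xi(\varphi_i)$. Then $|I|$ is binomial with parameters $u$ and $1/p$. Given $I$, the $\varphi_i$ are independent, and those with $i\in I$ have distribution $\nu$. In particular, the values $\lambda_i=\lambda(\varphi_i)$ for $i\in I$ are independent uniform signs. Let $\mu_0$ be their mean, with $\mu_0=0$ if $I=\emptyset$.

For $I\neq\emptyset$ we have the identity
\[
\mu_0\pm z=\frac1{|I|}\sum_{i\in I}\lambda_i\Bigl(1\pm\prod_{j\neq i}\lambda_j\Bigr),
\]
where the product ranges over all $j\in\{1,\dots,u\}\setminus\{i\}$. For the $i$-th term, condition on $I$ and on all $\varphi_j$ with $j\neq i$. The bracket becomes the constant $0$ or $2$, and $C$ becomes a nondeterministic circuit in $\varphi_i\sim\nu$. Therefore
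\begin{equation}
\label{eq:mu0}
\E[C(\mu_0\pm z)]\geq-2\theta-\Pr[I=\emptyset].
\end{equation}
By Hoeffding's inequality, $1-e^{-1/32}\geq1/33$ and $d\leq m$,
\begin{equation}
\label{eq:tail}
\Pr[I=\emptyset]+\Pr[|\mu_0|>\tfrac14]\leq2\,\E e^{-|I|/32}\leq2e^{-u/(33p)}\leq2e^{-15m}\leq\eps/8.
\end{equation}

Let $\mu_1=\mu_0$ if $|\mu_0|\leq\frac14$, and $\mu_1=0$ otherwise. By symmetry $\E\mu_1=0$. By \eqref{eq:mu0} and \eqref{eq:tail}, $\E[C(\mu_1\pm z)]\geq-3\eps/8$. Define $\mu(X)$ by rounding $\E[\mu_1\mid X]$ towards zero to a multiple of $\eps/2$. As $C$ and $z$ depend only on $X$, replacing $\mu_1$ by $\mu$ changes each of these expectations by at most $\eps/2$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:amp}]
We apply Lemmas~\ref{lem:core} and~\ref{lem:block} with $s_1=s+\ell+2^{O(d)}$, where the absolute constant in the exponent is large enough for Step~2. The hardness assumption allows this if $c_0$ is large enough. Write $\mu_v=\mu(X_v)$, and fix $\tau\in\{-1,1\}$. We bound $\tau\E[CF]$ from above.

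\smallskip\noindent\textbf{Step 1: a comparison function.}
For a leaf $v$, put $A_v=0$ and $B_v=\tau$. Going up the tree, define
\[
\delta_v=A_v+\mu_v|B_v|,\qquad\text{where for inner }v\quad
A_v=\frac{\delta_{v0}+\delta_{v1}}2,\quad B_v=\frac{\delta_{v0}-\delta_{v1}}2.
\]
At inner nodes, $|A_v|+|B_v|=\max(|\delta_{v0}|,|\delta_{v1}|)$. So all these numbers lie in $[-1,1]$. They are binary fractions with $O(d^2)$ bits. Unfolding the definition gives
\begin{equation}
\label{eq:unfold}
\delta_v=\sum_{w\text{ in the subtree of }v}2^{|v|-|w|}\mu_w|B_w|,
\end{equation}
where the subtree includes $v$. Write $\delta$ for the value at the root.

Let $R_v\in\bits$ indicate that the walk visits $v$. At an inner node, $A_v+z_vB_v$ equals $\delta_w$ for the child $w$ selected by $z_v$. At a leaf, it equals $\tau z_v$. Telescoping along the walk, we get
\begin{equation}
\label{eq:tele}
\delta-\tau F=\sum_vR_v\bigl(\mu_v|B_v|-z_vB_v\bigr)
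=\sum_v\Bigl(R_vB_v^+(\mu_v-z_v)+R_vB_v^-(\mu_v+z_v)\Bigr),
\end{equation}
where $t^+=\max(t,0)$ and $t^-=\max(-t,0)$.

\smallskip\noindent\textbf{Step 2: one node at a time.}
Call $g:\bits^n\to[0,1]$ a \emph{$v$-weight} if it is computed exactly from the values $(z_w,\mu_w)$, $w\neq v$, by a deterministic circuit of size $2^{O(d)}$. We choose the absolute constant so that this covers the following functions $g$, together with the functions $1-g$:
\begin{itemize}
\item $R_vB_v^\pm$, which uses only proper ancestors and proper descendants of $v$;
\item $|B_v|\delta_w^\pm$, where $v$ is not in the subtree of $w$.
\end{itemize}
We claim that, for every $v$-weight $g$,
\begin{equation}
\label{eq:local}
\E[Cg(\mu_v\pm z_v)]\geq-\eps,
\end{equation}
and that the same holds with the constant $1$ in place of $C$.

To see this, fix the bits of $x$ outside the block of $v$. Then $X_v$ is still uniform. For $w\neq v$, the pair $(z_w,\mu_w)$ has $O(d)$ bits and depends on at most $d$ bits of $X_v$. So it is computed by a table of size $2^{O(d)}$. There are fewer than $2^{d+1}$ nodes. Hence, for each $t\in[0,1]$, the predicate $C\wedge[g>t]$ has a nondeterministic circuit in $X_v$ of size at most $s_1$. Apply Lemma~\ref{lem:block} to it, integrate over $t$, and average over the fixed bits. This proves the claim.

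Multiply \eqref{eq:tele} by $C$ and apply \eqref{eq:local} to each term. Since $0\leq C\leq1$,
\begin{equation}
\label{eq:main}
\tau\E[CF]\leq\E[C\delta]+2^{d+2}\eps\leq(\E\delta^2)^{1/2}+2^{-d-6}.
\end{equation}

\smallskip\noindent\textbf{Step 3: the norm decays.}
Let $g$ be a $w$-weight from the list above. Averaging the two signs in \eqref{eq:local}, with the constant $1$ for $C$, gives $\E[g\mu_w]\geq-\eps$. The same bound for $1-g$ gives $\E[g\mu_w]\leq\E\mu_w+\eps\leq2\eps$.

Now let $v$ be an inner node, and let $w$ be in the subtree of $v0$. Taking $g=|B_w|\delta_{v1}^\pm$, we obtain $|\E[\mu_w|B_w|\delta_{v1}]|\leq3\eps$. The coefficients in the expansion \eqref{eq:unfold} of $\delta_{v0}$ sum to $1$ on each of at most $d$ levels. So
\[
|\E[\delta_{v0}\delta_{v1}]|\leq3d\eps.
\]

Put $e_j=\max_{|v|=j}\E\delta_v^2$. For $|v|=j<d$, both $\E A_v^2$ and $\E B_v^2$ are therefore at most $(e_{j+1}+3d\eps)/2$. The triangle inequality in $L^2$ and $|\mu_v|\leq\frac14$ give
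\[
e_j\leq\Bigl(\frac54\Bigr)^2\,\frac{e_{j+1}+3d\eps}2=\frac{25}{32}\,(e_{j+1}+3d\eps).
\]
As $e_d\leq1/16$ and $25/32<2^{-1/3}$, we conclude that $e_0\leq2^{-d/3}/16+11d\eps$. By \eqref{eq:main} and $d\leq2^d$,
\[
\tau\E[CF]\leq\tfrac14\,2^{-d/6}+\tfrac14\,2^{-d/2}+2^{-d-6}\leq2^{-d/6}.
\]
This holds for both values of $\tau$. \qed
\end{proof}

\subsection{From samplable to uniform distributions}

\begin{lemma}
\label{lem:uniform}
There is a constant $c_2$ such that the following holds. Let $V$ be a nondeterministic circuit with $m$ inputs, and $G$ a deterministic circuit with $m$ outputs, both of size at most $t$. Let $2\leq p\leq t$. If $V$ is $(S,p)$-hard on the output distribution $D$ of $G$, then some nondeterministic circuit $V'$, with at least $m$ inputs and size at most $t^{c_2}$, is $(S/t^{c_2},t^{c_2})$-hard on the uniform distribution.
\end{lemma}
\begin{proof}
Let $G$ have $\rho$ inputs, and let $P=2^e$ be the least power of two with $P\geq4p$. We consider triples $(a,b,y)$, where $a:\mathbb F_2^m\to\mathbb F_2^{\rho+2e}$ and $b:\mathbb F_2^{\rho+e}\to\mathbb F_2^\rho$ are affine maps and $y\in\mathbb F_2^{\rho+2e}$. A uniformly random affine map has uniform, pairwise independent values.

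Write $y\equiv_ky'$ if the two strings agree on their first $k+e$ bits. Identify integers with their binary expansions. For $0\leq k\leq\rho+e$, put
\[
T_k(a,b,y)=\{G(b(w))\mid0\leq w<2^k,\ a(G(b(w)))\equiv_ky\}.
\]
For each $k$ we ask $2m+1$ questions. The first $2m$ ask whether $T_k$ contains a string with a given bit in a given position. The last asks whether it contains a string accepted by $V$. The answers determine whether $T_k=\{\varphi\}$ and, if so, the value $V(\varphi)$.

Number all these questions by $j<J$, where $J=t^{O(1)}$ is a power of two. Let $V'(j,a,b,y)$ be the answer to question $j$, or $0$ if $j$ is unused. This function has a nondeterministic circuit of size $t^{O(1)}$.

Suppose that a nondeterministic circuit $C'$ of size $S'$ computes $1-V'$ with error at most $\zeta=1/(12p^2P^2J^3)$. Call a triple \emph{bad} if $C'$ errs on it for some $j$. At most a fraction $J\zeta$ of the triples is bad.

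Choose $(a,b,y)$ uniformly. On input $\varphi$, let $y_k$ be $y$ with its first $k+e$ bits replaced by those of $a(\varphi)$. Our circuit guesses $k^*$ and the answers about $T_k(a,b,y_k)$ for all $k\leq k^*$. It verifies positive answers with $V'$ and negative answers with $C'$. It accepts if, according to these answers, $k^*$ is the least $k$ with $T_k=\{\varphi\}$ and $T_{k^*}$ contains no accepted string. Its size is $S't^{O(1)}$.

For $\varphi$ in the support of $D$, let $k(\varphi)$ be least with $2^{k(\varphi)}D(\varphi)\geq P$. Then $k(\varphi)\leq\rho+e$ and $2^{k(\varphi)}D(\varphi)<2P$. The circuit outputs $1-V(\varphi)$ whenever both of the following hold:
\begin{enumerate}
\item $T_k(a,b,y_k)=\{\varphi\}$ for $k=k(\varphi)$;
\item no triple $(a,b,y_k)$ with $k\leq k(\varphi)$ is bad.
\end{enumerate}
Indeed, by (ii) exactly the true answers can be verified up to $k(\varphi)$, and by (i) no larger $k^*$ can then succeed.

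Consider (i), with $k=k(\varphi)$. By Chebyshev's inequality, $\varphi$ is missing from the $2^k$ samples $G(b(w))$ with probability at most $1/P$. By a union bound, a different sample belongs to $T_k$ with probability at most $2^k2^{-k-e}=1/P$. So (i) fails with probability at most $1/(2p)$.

For (ii), fix $k$ and draw $\varphi\sim D$. On the event $k\leq k(\varphi)$, the triple $(a,b,y_k)$ has the following density with respect to the uniform distribution:
\[
g(a,b,y')=2^{k+e}\sum_{\varphi:\,k\leq k(\varphi)}D(\varphi)\,[a(\varphi)\equiv_ky'].
\]
Each $\varphi$ in this sum has $D(\varphi)<2P2^{-k}$. Pairwise independence gives $\E g^2\leq2^{k+e}\cdot2P2^{-k}+1\leq3P^2$. By Cauchy--Schwarz, the probability that $k\leq k(\varphi)$ and the triple is bad is at most $P\sqrt{3J\zeta}$. Summing over at most $J$ values of $k$, we see that (ii) fails with probability at most $1/(2p)$.

Thus some fixed $(a,b,y)$ gives a circuit with error at most $1/p$ on $D$. Its size must exceed $S$, which proves the lemma. \qed
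\end{proof}

\subsection{Counting oracle queries}

The last lemma is a form of the standard mind-change argument~\cite{Bei91,Wag}.

\begin{lemma}
\label{lem:sum}
Suppose that a machine with fixed advice takes at most $t\geq n$ steps and asks at most $q\leq t$ queries on each $x\in\bits^n$. Then its acceptance function on $\bits^n$ is a sum of $2^{q+1}$ terms $\pm C$, each with a nondeterministic circuit $C$ of size $t^{O(1)}$.
\end{lemma}
\begin{proof}
Clock the machine and add dummy queries, so that it asks exactly $q$ queries on every answer string $a\in\bits^q$. Read $a$ as an integer, with the first answer most significant. Call $a$ \emph{sound} for $x$ if every query answered positively in this run is satisfiable.

The true answer string $a^*$ is the largest sound string: it is sound, and a larger string first differs from it by a wrong positive answer. Therefore $C_a(x)=[a^*\geq a]$ has a nondeterministic circuit of size $t^{O(1)}$, which guesses a sound string that is at least $a$, together with satisfying assignments.

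Put $C_{2^q}=0$. Let $D_a(x)$ be the deterministic predicate that the run with answers $a$ accepts. The acceptance function is $\sum_a(D_aC_a-D_aC_{a+1})$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:uniform}, we may assume that the distributions in (H), resp.\ (H$^+$), are uniform. The input lengths change only polynomially, so the hardness stays superpolynomial, resp.\ at least $2^{m^\eta}$ for a new $\eta>0$. Take $\beta$ from Lemma~\ref{lem:encode} for the resulting $\kappa$, and put $\gamma=1/(19\beta)$.

Fix a machine as in the theorem, and let $m\in M$ be large. In case (i), $K$ is the given constant. In case (ii), put $K=\lceil\log m\rceil^i$. Let $F$ be the tree function of $V_m$ with $p=m^\kappa$ and $d=(K-2)\lceil\log m\rceil-1$. Then $6\leq d\leq m$.

On input $x$, build the instance of Lemma~\ref{lem:encode} and run the machine on it. In case (ii), this instance satisfies the depth restriction because $N\geq m$. As advice we use $V_m$ and the machine's advice for all lengths up to $m^\beta$. This decides whether $F(x)=1$ in time $m^{O(1)}$. Let $q$ be the largest number of queries asked on any $x$.

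By Lemma~\ref{lem:sum}, the indicator $[F=1]$ is a signed sum of $2^{q+1}$ nondeterministic circuits of size $s=m^{O(1)}$. The number $s(2^dmp)^{c_0}$ is polynomial in $m$ in case (i) and quasi-polynomial in case (ii). In both cases it is at most $S(m)$ for large $m$. So Theorem~\ref{thm:amp} applies to each of these circuits and to the constant $1$. We obtain
\[
\frac14\leq\frac{1+\E F}2=\E\bigl[[F=1]\cdot F\bigr]\leq2^{q+1}\,2^{-d/6}.
\]
Since $K-2\geq K/3$, it follows that
\[
q\geq\frac d6-3\geq\frac K{18}\log m-4.
\]
An instance on which $q$ queries are asked has length $N\in[m,m^\beta]$. Hence $q>\frac K{19}\log m\geq\gamma K\log N$ for large $m$. In case (ii), we also have $K\geq(\log N/\beta)^i$. As $M$ is infinite and $N\geq m$, both statements follow. \qed
\end{proof}

\end{document}
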